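\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{\bf Consistency and convergence rates of GLS random forests\\ under arbitrary error dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

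\begin{document}
\maketitle

\begin{abstract}
RF-GLS is a random forest for correlated data whose splits and leaf values are obtained by generalized least squares (GLS). Its existing theory gives consistency, without a rate, for a stationary $\beta$-mixing error sequence and a fixed, banded, diagonally dominant working precision matrix. We remove these conditions. For well-conditioned working matrices with bounded row sums, errors with $2+\delta$ moments and trees with $o(n)$ leaves, we prove that RF-GLS is $\mathbb L_2$ consistent if and only if the GLS mean of the errors tends to zero in $\mathbb L_2$. The errors may be dependent in any way, and $o(n)$ cannot be weakened to $O(n)$. With a minimum leaf size, the working matrix only needs a large effective rank and may be singular. This covers irregular sites in a fixed domain, estimated covariance parameters and resampled trees. We also obtain convergence rates. For one covariate with a smooth increasing effect and Mat\'ern errors on a fixed domain, RF-GLS attains the minimax exponent and is faster by a power of $n$ than the same algorithm with the ordinary least squares loss.
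\end{abstract}

\noindent Keywords: Spatial, random forests, generalized least squares, effective rank, fixed-domain asymptotics.

\section{Introduction}

A spatial non-linear mixed model writes the response at a site $\ell$ as $Y=m(X)+w(\ell)+\text{noise}$. Here $m$ is the effect of a $D$-dimensional covariate $X$, and $w$ is a spatial random effect, usually a Gaussian process (GP). Random forests (RF; Breiman, 2001) can estimate $m$ without a parametric form, but they make no use of the correlation that $w$ induces. Saha, Basu and Datta (2023), henceforth SBD, introduced RF-GLS, which grows and fits each tree with a GLS loss built on a working precision matrix $Q$.

The main theorem of SBD (their Theorem 3.1) states that RF-GLS is $\mathbb L_2$ consistent for a continuous additive $m$ and i.i.d.\ uniform covariates that are independent of the errors. The errors must form a stationary $\beta$-mixing sequence with sub-Gaussian-type tail bounds. The matrix $Q$ must be diagonally dominant, with a banded Cholesky factor that is Toeplitz after its first few rows. The number of leaves $t_n$ is restricted, for Gaussian errors by $t_n\log^9n/n\to0$, and a moment bound on the estimator is assumed. In the spatial model these conditions are verified for a one-dimensional lattice, half-integer Mat\'ern smoothness and a sufficiently weak working correlation. The theorem does not cover scattered sites in the plane, dense sampling of a fixed region, estimated covariance parameters or the resampling step of the algorithm.

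Later work has kept the central restrictions. Saha and Datta (2023) treat binary responses whose mean is a monotone transform of an additive function, with $t_n\log n/n\to0$, again for stationary $\beta$-mixing data and a banded, diagonally dominant $Q$. Zhan and Datta (2025) allow irregular sites for GLS neural networks, when the error covariance has eigenvalues bounded above and below. Goehry (2020) studies ordinary forests for time series. For i.i.d.\ data, the consistency theorem of Scornet et al.\ (2015) has been supplemented by rates. Klusowski and Tian (2024) obtain $1/\log n$ for additive functions of bounded variation. Chi et al.\ (2022) and Mazumder and Wang (2023) obtain polynomial rates under a sufficient impurity decrease (SID) condition. We know of no rate for RF-GLS, and of no proof that it converges faster than RF.

In this article we condition on the errors and use only the randomness of the covariates. Given their values, the covariates are assigned to the sites by a uniform permutation. After normalization, the permutation average of any working matrix is the centering matrix. We show that this average is accurate uniformly over all trees, so that RF-GLS behaves like CART applied to noiseless data. Two earlier findings point in this direction. Yang (2001) showed that, under a random design, dependent errors can slow the minimax rate only through the estimation of the overall mean. Gilbert et al.\ (2025) showed that linear GLS is consistent on a fixed domain when the covariate has non-spatial variation.

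\subsection{Theoretical contributions}

\begin{enumerate}[(i),wide=0pt]
\item \textbf{\textit{A necessary and sufficient condition for consistency:}} Theorem \ref{th:main} shows that the error of RF-GLS is asymptotically a constant function, equal to the GLS mean of the errors. It contains the theorem of SBD. It dispenses with stationarity, mixing, the tail bounds, the band structure, diagonal dominance and the moment bound on the estimator, and it allows any covariate distribution. Its growth condition $t_n=o(n)$ is sharp.

\item \textbf{\textit{Ill-conditioned and singular working matrices:}} Theorem \ref{th:rank} replaces bounds on the spectrum of $Q$ by a minimum leaf size determined by the effective rank of $Q$. It applies to arbitrary sites and to forests with resampling.

\item \textbf{\textit{Rates of convergence:}} Theorem \ref{th:rate} gives finite-sample bounds. For fixed $D$, they extend the logarithmic and polynomial rates known for i.i.d.\ data to the GLS loss and arbitrary dependence.

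\item \textbf{\textit{A gain from the GLS loss:}} For one covariate and Mat\'ern errors of smoothness $\nu$ on a fixed domain in $\R^d$, Theorem \ref{th:gain} shows that RF-GLS attains the minimax exponent $\min\{2,\frac23(1+2\nu/d)\}$ on a class of increasing functions. With $Q=I$ the exponent is at most $2/3$.
\end{enumerate}

Section \ref{sec:method} recalls the method. Section \ref{sec:theory} states the results and applies them to spatial and time series models. Section \ref{sec:outline} derives the three general theorems from four propositions, and Section \ref{sec:disc} discusses limitations. The remaining proofs are in the Supplementary Materials.

\subsection*{Notations}

A function $f$ is identified, where convenient, with the vector $(f(X_1),\dots,f(X_n))^\top$. We write $\langle f,g\rangle=f^\top g/n$, $\|f\|_{n,q}=(n^{-1}\sum_i|f_i|^q)^{1/q}$ and $\|f\|_n=\|f\|_{n,2}$. The covariate law is $P$, its empirical version is $P_n$, and $\|\cdot\|_P$ is the $\mathbb L_2(P)$ norm. The symbol $\|\cdot\|_q$ denotes the $\ell_q$ norm of a vector or the induced norm of a matrix, so $\|Q\|_\infty$ is the largest absolute row sum. The vector of ones is $\one$, the indicator of $S$ is $\one_S$, and $H=I-\one\one^\top/n$. Positive constants $C,c$ may change from line to line and do not depend on $n$, the data or the partition. Throughout, $n$ is sufficiently large.

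\section{Method}\label{sec:method}

\subsection{GLS-style regression tree}

We observe $Y_i=m(X_i)+\eps_i$, $i=1,\dots,n$. The vector $\eps$ includes any spatial effect, and its law may change with $n$. A \emph{tree partition} $\cP$ is obtained from $\R^D$ by repeatedly dividing a leaf $B$ into $B\cap\{x_j<y\}$ and $B\cap\{x_j\ge y\}$. Let $\cF(\cP)$ be the space of functions that are constant on each leaf. Given a symmetric positive semidefinite $Q\neq0$, a GLS fit on $\cP$ is a solution of
\begin{equation}\label{eq:gls}
\min_{f\in\cF(\cP)}\ \tfrac1n(Y-f)^\top Q(Y-f).
\end{equation}
The dependency adjusted regression tree (DART) criterion of a split is the decrease in \eqref{eq:gls} when that one split is added to $\cP$.

As in Algorithm 1 of SBD, the tree grows in rounds. In each round every leaf draws a random set of coordinates, independently of the data and of earlier draws. Each coordinate is included with probability at least $\pi_0>0$; for uniform draws of size $M_{try}$, $\pi_0=M_{try}/D$. The leaf is split at a permitted cut along these coordinates that maximizes the DART criterion, and is left intact if there is none. All criteria of a round are computed from the partition at the start of that round. Cuts lie midway between consecutive distinct sample values, and ties are broken arbitrarily.

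The node size parameter $1\le t_c\le n$ has two common meanings. Under the \emph{parent rule}, a cut is permitted if the leaf has more than $t_c$ sample points and neither child is empty. Under the \emph{child rule}, both children must have at least $t_c$ points. Growth stops once there are at least $t_n$ leaves, where $2\le t_n\le n$, or when no leaf can be split. The last round may be incomplete. Our upper bounds use only that the first $K_n=\lfloor\log_2t_n\rfloor$ rounds are complete, counting rounds in which nothing can be split, and that there are at most $t=\min(2t_n,n)$ leaves. The tree estimate $m_n(\cdot;Q,\Theta)$ is the GLS fit on the final partition, where $\Theta$ collects the coordinate draws.

\subsection{RF-GLS}

The forest is $\bar m_n=n_{tree}^{-1}\sum_l m_n(\cdot;Q_l,\Theta_l)$. Without resampling, all $Q_l$ equal one matrix $Q$, and we also allow the infinite forest $\E_\Theta m_n(\cdot;Q,\Theta)$ analyzed by SBD. With resampling, $Q=A^\top A$ is replaced by $Q_l=A^\top N_lA$. Here $A$ is the triangular decorrelating factor, and the diagonal matrix $N_l$ holds the multiplicities of a bootstrap sample. Such a $Q_l$ is typically singular.

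We let the $Q_l$ be selected from a finite family $\cQ$ by any data-dependent rule that does not involve the $\Theta_l$. For example, $\cQ$ may hold one matrix for each resample and each point of a grid of covariance parameters.

\subsection{Normalizing the working matrix}

The effective rank of $Q$, the GLS mean of the errors, and the size of the weights in that mean are
\[
r(Q)=\frac{\tr Q}{\|Q\|_2},\qquad \mu_Q=\frac{\one^\top Q\eps}{\one^\top Q\one},\qquad \chi(Q)=\frac{\sqrt n\,\|Q\one\|_2}{\one^\top Q\one}.
\]
Let $\bar\mu_n$ be the average of $\mu_{Q_l}$ over the trees. When $r(Q)\ge2$, put
\[
\tilde Q=Q-\frac{Q\one\one^\top Q}{\one^\top Q\one},\qquad W=\frac{(n-1)\tilde Q}{\tr\tilde Q},\qquad u=W\eps,\qquad \|f\|_W^2=\langle f,Wf\rangle .
\]
If $Q\one=0$, set $\tilde Q=Q$, $\mu_Q=0$ and $\chi(Q)=\infty$. We have $y^\top\tilde Qy=\min_a(y-a\one)^\top Q(y-a\one)$, and $\cF(\cP)$ contains the constants. Hence $W$ produces the same splits as $Q$, and the same fit up to an additive constant. Moreover $W\one=0$, $\tr W=n-1$, $\tilde Q\preceq Q$ and $\tr\tilde Q\ge\tr Q-\|Q\|_2\ge\frac12\tr Q$. It follows that
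\begin{equation}\label{eq:b}
b:=\|W\|_2\le\frac{2n}{r(Q)},\qquad \|u\|_n^2\le b\|\eps\|_W^2\le\frac{4n}{r(Q)}\,\frac{\eps^\top Q\eps}{\tr Q}.
\end{equation}

\section{Consistency}\label{sec:theory}

\subsection{Assumptions}

\begin{assume}[Design]\label{as:design}
The $X_i$ are i.i.d.\ from a fixed law $P$ on a set $\mathcal X\subseteq\R^D$ and are independent of $(\eps,\cQ)$. The function $m$ satisfies $|m|\le M$, and $|\cQ|$ is at most a fixed power of $n$.
\end{assume}

Let $m_B$ be the $P$-mean of $m$ on $B$. If the cut $(j,y)$ divides $B$ into $B^L$ and $B^R$, its population CART gain is
\[
g(B,j,y)=\frac{P(B^L)P(B^R)}{P(B)}(m_{B^L}-m_{B^R})^2,
\]
taken to be zero if a child has no mass. The approximation error of a partition, and the total gain available in it, are
\[
\cE(\cP)=\sum_{B\in\cP}\int_B(m-m_B)^2dP,\qquad \cG(\cP)=\sum_{B\in\cP}\sup_{j,y}g(B,j,y).
\]
A split lowers $\cE$ by exactly its gain.

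\begin{assume}[Impurity decrease]\label{as:signal}
For every $a>0$, $\phi(a):=\inf\{\cG(\cP):\cE(\cP)\ge a\}>0$.
\end{assume}

The SID condition of Chi et al.\ (2022), summed over leaves, gives $\cG\ge\lambda\cE$ and so implies Assumption \ref{as:signal}. The next lemma covers the additive functions of SBD and the mean functions of Saha and Datta (2023), for every $P$. Its proof adapts an argument of Klusowski and Tian (2024).

\begin{lemma}\label{lem:class}
Let $m=\Lambda(F)$, where $\Lambda$ is nondecreasing and $1$-Lipschitz and $F(x)=\sum_jF_j(x_j)$ with each $F_j\in\mathbb L_2(P)$. Then Assumption \ref{as:signal} holds. If the total variations of the $F_j$ sum to at most $V$, then $\cG\ge4\cE^2/V^2$.
\end{lemma}

We need only one of the following two conditions on the working matrices.

\begin{assume}[Stable working matrices]\label{as:stable}
There is a constant $\kappa$ such that $\|Q\|_\infty\le\kappa\lambda_{\min}(Q)$ for all $Q\in\cQ$. Either node size rule may be used.
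\end{assume}

\begin{assume}[Large effective rank]\label{as:rank}
The child rule is used, and $t_c\ge n\log^4n/r(Q)$ for all $Q\in\cQ$.
\end{assume}

They imply $r(Q)\ge n/\kappa$ and $r(Q)\ge\log^4n$ respectively, so $W$ is defined under both.

\subsection{Main result}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:design}, \ref{as:signal} and \ref{as:stable} hold, and let $\sup_n\E\|\eps\|_{n,p}^2<\infty$ for some $p>2$. If $t_n\to\infty$, $t_n/n\to0$ and $t_c/n\to0$, then
\[
\E\int(\bar m_n-m-\bar\mu_n)^2\,dP\to0 .
\]
In particular, RF-GLS is $\mathbb L_2$ consistent if and only if $\E\bar\mu_n^2\to0$.
\end{theorem}

Under Assumption \ref{as:stable}, each weight in $\mu_Q$ is at most $\kappa/n$ in absolute value. This gives a simple sufficient condition.

\begin{corollary}\label{cor:cov}
In Theorem \ref{th:main}, let all trees use one non-random matrix. If $n^{-2}\sum_{i,i'}|\E\eps_i\eps_{i'}|\to0$, then RF-GLS is $\mathbb L_2$ consistent.
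\end{corollary}

The theorem of SBD is a special case. Their Assumptions 2 and 3 bound $\|Q\|_\infty$ above and $\lambda_{\min}(Q)$ below, their Assumption 4(a) gives $t_n/n\to0$, and Lemma \ref{lem:class} covers their Assumption 5. A centered stationary $\beta$-mixing sequence with $2+\delta$ moments, as in their Assumption 1, has autocovariances tending to zero. Our Assumption \ref{as:design} and $t_n\to\infty$ are also used in their proof, and $t_c$ is a fixed tuning parameter there. The growth condition cannot be relaxed, even for independent errors.

\begin{proposition}\label{prop:sharp}
Let $D=1$, $P$ be uniform on $[0,1]$, $m=0$, $\eps\sim N(0,I)$, $Q=I$ and $t_c=1$. If $t_n\ge an$ for some $a>0$, then $\liminf_n\E\|\bar m_n-m\|_P^2>0$.
\end{proposition}

On a fixed domain, the level of $m$ is confounded with the level of the spatial effect. For general working matrices we therefore use the loss
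\[
\cL(f)=\min_{a\in\R}\int(f-m-a)^2dP
\]
and treat the level separately.

\begin{theorem}\label{th:rank}
Let Assumptions \ref{as:design} and \ref{as:signal} hold, and let Assumption \ref{as:rank} hold with probability tending to one. Suppose that $t_n\to\infty$, $t_c/n\to0$ and
\begin{equation}\label{eq:noise}
\max_{Q\in\cQ}\ \frac{n\log^2n}{r(Q)\,t_c}\cdot\frac{\eps^\top Q\eps}{\tr Q}=o_p(1).
\end{equation}
Then $\cL(\bar m_n)=o_p(1)$. If also the average of $\chi(Q_l)^2$ over the trees is $O_p(1)$, then $\|\bar m_n-m-\bar\mu_n\|_P=o_p(1)$.
\end{theorem}

Under Assumption \ref{as:rank}, the first factor in \eqref{eq:noise} is at most $\log^{-2}n$. The second is always at most $n\|\eps\|_n^2/r(Q)$.

\begin{theorem}\label{th:rate}
Let Assumption \ref{as:design} hold, together with either Assumption \ref{as:stable}, in which case put $\kappa_*=\kappa$, or Assumption \ref{as:rank}, in which case put $\kappa_*=1$. Let
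\[
\rho_n=\frac{t_n}{n}\big(t_c+\log^3n+\|u\|_\infty^2\log^2n\big).
\]
With probability at least $1-n^{-2}$, the following hold for all $Q\in\cQ$.
\begin{enumerate}[(a)]
\item If $\cG\ge\lambda\cE^2$ for some $\lambda>0$, then $\E_\Theta\cL(m_n)\le C(1/\log t_n+\sqrt{\rho_n}+\rho_n)$.
\item If $\cG\ge\lambda\cE$ for some $\lambda\in(0,1]$, then for each fixed $0<\lambda'<\pi_0\lambda/\kappa_*$,
\[
\E_\Theta\cL(m_n)\le C(t_n^{-a}+\rho_n),\qquad a=-\log_2(1-\lambda').
\]
\end{enumerate}
\end{theorem}

These bounds pass to the forest by convexity. Suppose that $t_c$ and $\|u\|_\infty$ are at most powers of $\log n$. Then (a) with $t_n\asymp\sqrt n$ gives $1/\log n$, the order obtained by Klusowski and Tian (2024). Part (b) with $t_n\asymp n^{1/(1+a)}$ gives $n^{-a/(1+a)}$ up to logarithms. Under Assumption \ref{as:rank} with $\pi_0=1$, this exponent comes arbitrarily close to that of Mazumder and Wang (2023) for CART with i.i.d.\ errors.

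\subsection{Examples}

In the examples, Assumptions \ref{as:design} and \ref{as:signal} hold, $t_n\to\infty$ and $t_c=o(n)$. Estimated parameters are computed before any resampling and rounded to a fixed grid of polynomial size. The number of resampled trees is at most polynomial in $n$.

\subsubsection{Spatial Mat\'ern Gaussian processes}

A Mat\'ern covariance on $\R^d$ with smoothness $\nu>0$ has spectral density proportional to $(\varphi^2+|\xi|^2)^{-\nu-d/2}$ for some $\varphi>0$. The sites $\ell_1,\dots,\ell_n\in\R^d$ are non-random.

\begin{proposition}\label{prop:mat}
\begin{enumerate}[(a)]
\item Let the sites be separated by a fixed positive distance, and let the errors be a centered Mat\'ern GP, with or without a nugget. Let $Q$ be the inverse of any Mat\'ern covariance matrix with fixed parameters, with or without a nugget. If $t_n=o(n)$, then RF-GLS without resampling is $\mathbb L_2$ consistent.
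\item Let the sites be arbitrary, and let $\|\eps\|_n=O_p(1)$. Let each candidate working covariance be $\Gamma+\tau^2I$, with $\Gamma\succeq0$, $\tau>0$ and $\max_i\Gamma_{ii}\le C\tau^2$. Use either its inverse, and put $J=0$, or a nearest neighbor GP approximation (Datta et al., 2016) in which each site belongs to at most $J$ neighbor sets. Under the child rule with $t_c\ge(1+J)^2\log^6n$, we have $\cL(\bar m_n)=o_p(1)$. The parameters may be estimated and the trees may be resampled.
\end{enumerate}
\end{proposition}

When a smooth field is sampled densely, the vector $u$ is small and the GLS loss improves the rate. Let $\cM$ be the class of $m\in C^1[0,1]$ with $m(0)=0$, $1\le m'\le2$ and $|m'(x)-m'(y)|\le1/\log(e/|x-y|)$.

\begin{theorem}\label{th:gain}
Let $D=1$ and let $P$ be uniform on $[0,1]$. Let the sites lie in $[0,1]^d$ at mutual distances at least $cn^{-1/d}$, and let the errors be a centered Mat\'ern GP with smoothness $\nu$ and no nugget. Put $\gamma=\min\{2,\frac23(1+2\nu/d)\}$ and fix $\eta>0$. Forests are grown without resampling.
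\begin{enumerate}[(a)]
\item Let $Q$ be an inverse Mat\'ern matrix with smoothness $\nu$ and any fixed variance and range. Use the child rule with $t_c=\lceil\log^5n\rceil$ and $t_n=\lceil n^{\gamma/2}\rceil$. Then $\cL(\bar m_n)\le n^{-\gamma+\eta}$ with probability tending to one, uniformly over $m\in\cM$.
\item For every estimator $\hat m$ there is $m\in\cM$ for which $\cL(\hat m)\ge n^{-\gamma-\eta}$ with probability at least $1/8$.
\item Let $Q=I$ and $m\in\cM$. With probability tending to one, $\cL(\bar m_n)\ge n^{-2/3-\eta}$ for all choices of $t_n$ and $t_c$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) serve as benchmarks for (a). In the plane, the exponential covariance gives $\gamma=1$, and $\nu=3/2$ gives $\gamma=5/3$.

\subsubsection{Autoregressive time series}

\begin{proposition}\label{prop:ar}
Let $Q$ be the precision matrix of a stationary autoregression of fixed order, with coefficients given or estimated in a compact subset of the stationarity region. Let $\sup_n\E\|\eps\|_{n,p}^2<\infty$ for some $p>2$, and put $\bar\eps=\one^\top\eps/n$.
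\begin{enumerate}[(a)]
\item Without resampling and with $t_n=o(n)$, RF-GLS is $\mathbb L_2$ consistent if and only if $\E\bar\eps^2\to0$.
\item With resampling and the child rule with $t_c\ge\log^6n$, we have $\|\bar m_n-m-\bar\eps\|_P=o_p(1)$.
\end{enumerate}
\end{proposition}

Thus any centered stationary ergodic errors with $2+\delta$ moments are allowed, including long-memory errors. For a first-order working model, every coefficient in $(-1,1)$ is allowed. SBD require its absolute value to be below $1/(2\sqrt2)$ when the errors are unbounded.

\section{Proof of Consistency}\label{sec:outline}

SBD follow Scornet et al.\ (2015) in showing that the empirical splits converge to population splits. We do not track the splits themselves, only how much each round lowers $\cE$. Assumption \ref{as:design} is in force throughout this section.

\subsection{A uniform law for the working inner product}

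For $1\le s\le n$, let $\delta_s^2=(s/n)\log(en/s)$, which is increasing in $s$ and at most $1$. Let $\cS_s$ be the class of sets $\bigcup_B\{x\in B:m(x)\in I_B\}$, where $B$ runs over at most $s$ leaves of one tree partition and the $I_B$ are intervals.

\begin{proposition}\label{prop:ulln}
There is an event $\Omega$ with $\mathbb P(\Omega\mid\eps,\cQ)\ge1-n^{-2}$ on which the following hold for all $Q\in\cQ$ with $r(Q)\ge2$, all $s\le s'$, all $S\in\cS_s$ and all $T\in\cS_{s'}$:
\begin{align}
\big|\|\one_S\|_W-\|H\one_S\|_n\big|&\le C\sqrt b\,\delta_s,\label{u1}\\
|\langle\one_S,(W-H)\one_T\rangle|&\le C\sqrt b\,\delta_{s'}\big(\|\one_S\|_W+\|H\one_S\|_n\big),\label{u2}\\
|\langle\one_S,u\rangle|&\le C\delta_s\|u\|_n,\label{u3}\\
\|\Pi u\|_n&\le C\delta_s\|u\|_\infty,\label{u4}\\
|\sqrt{P(S)}-\sqrt{P_n(S)}|&\le C\delta_s.\label{u5}
\end{align}
Here $\Pi$ takes sample means within the leaves of any tree partition with at most $s$ leaves.
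\end{proposition}

For the rest of this section we work on $\Omega$, under Assumption \ref{as:stable} or \ref{as:rank}. Call a tree partition \emph{admissible} if it has at most $t$ leaves, each containing at least one sample point, or at least $t_c$ points under Assumption \ref{as:rank}. For admissible $\cP$ and $\cP'$, with averaging operators $\Pi$ and $\Pi'$, define
\[
h=m-\Pi m,\qquad z=(W-H)h+u,\qquad \Delta(\cP)=\sup_{\cP'}\|\Pi'z\|_n,\qquad \omega(\cP)=\sum_{B\in\cP}\osc(B)^2,
\]
where $\osc(B)=\sup_{B\cap\mathcal X}m-\inf_{B\cap\mathcal X}m$. The vector $z$ collects the effects of the noise and of using $W$ in place of $H$. The next result shows that its leaf averages are small in every tree.

\begin{proposition}\label{prop:geom}
There are $\alpha\le1\le\beta$ such that, for all admissible $\cP$ and all $f\in\cF(\cP)$,
\begin{equation}\label{eq:eig}
\alpha\|Hf\|_n^2\le\|f\|_W^2\le\beta\|Hf\|_n^2 .
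\end{equation}
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:stable}, $\beta/\alpha\le\kappa$ and $\Delta(\cP)^2\le C\delta_t^2(\log n+\|u\|_\infty^2)$. Also, for $2\le q<p$ there is $\vartheta>0$ such that $\sup_{\cP'}\|\Pi'z\|_{n,q}\le C\delta_t^\vartheta(1+\|\eps\|_{n,p})$.
\item Under Assumption \ref{as:rank}, $\alpha$ and $\beta$ are $1+O(\log^{-1/2}n)$, and
\[
\Delta(\cP)^2\le\frac{C}{\log n}\Big(\cE(\cP)+\frac{t_c\,\omega(\cP)}n\Big)+C\min\Big\{\delta_t^2\|u\|_\infty^2,\ \frac{\log^2n}{t_c}\|u\|_n^2\Big\}.
\]
\end{enumerate}
\end{proposition}

The passage from indicators to general vectors costs a logarithm, as in the converse to the expander mixing lemma of Bilu and Linial (2006).

\subsection{Approximation Error}

A round of DART splits captures a fixed share of the available CART gain. In this sense RF-GLS is a weak greedy algorithm (Temlyakov, 2000).

\begin{proposition}\label{prop:approx}
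Let $\cP^+$ result from one complete round applied to an admissible $\cP$ with at most $t_n$ leaves. Put $R(\cP)=\Delta(\cP)^2+(t_c+\log n)\omega(\cP)/n$. For every $\theta\in(0,1)$,
\[
\cE(\cP)-\E_\Theta[\cE(\cP^+)\mid\cP]\ \ge\ (1-\theta)\pi_0\frac\alpha\beta\,\cG(\cP)-\frac C\theta R(\cP).
\]
\end{proposition}

\subsection{Estimation Error}

\begin{proposition}\label{prop:est}
Write a GLS fit on an admissible $\cP$ as $\hat f=m-h+\xi+a_0$, where $\xi\in\cF(\cP)$, $\one^\top\xi=0$ and $a_0\in\R$. Then $|a_0-\mu_Q|\le\chi(Q)(\|h\|_n+\|\xi\|_n)$ if $Q\one\ne0$, and
\begin{equation}\label{eq:h}
\|h\|_n^2+\|h\|_P^2\le C\cE(\cP)+C\min\{\delta_t^2,\ \omega(\cP)\log n/n\}.
\end{equation}
Under Assumption \ref{as:rank}, $\|\xi\|_n^2+\|\xi\|_P^2\le C\Delta(\cP)^2$. Under Assumption \ref{as:stable}, for each $p>2$ there is $\vartheta>0$ such that
\[
\|\xi\|_n^2+\|\xi\|_P^2\le C\min\{\Delta(\cP)^2\log n,\ \delta_t^{2\vartheta}(1+\|\eps\|_{n,p})^2\}.
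\]
\end{proposition}

The last bound removes the moment assumption on the estimator and allows $t_n=o(n)$. It uses the interpolation device of Meyers (1963) for elliptic equations.

\subsection{Proofs of Theorems \ref{th:main}--\ref{th:rate}}

Let $\cP_k$ be the partition after $k$ rounds and $\cP_*$ the final one. The errors $\cE(\cP_k)$ are nonincreasing and at most $M^2$. Fix $a>0$ and $K\le K_n$, and let $R_n$ bound $R(\cP_k)$ for all $k<K$, all $Q$ and all $\Theta$. If $\cE(\cP_K)\ge a$, then $\cG(\cP_k)\ge\phi(a)$ for all $k<K$. Summing Proposition \ref{prop:approx} with $\theta=1/2$ therefore gives $M^2\ge cK\phi(a)\mathbb P_\Theta(\cE(\cP_K)\ge a)-CKR_n$. Hence
\begin{equation}\label{eq:sum}
\E_\Theta\cE(\cP_*)\le a+\frac{C}{\phi(a)}\Big(\frac1K+R_n\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $t_n/n\to0$, we have $\delta_t\to0$. Proposition \ref{prop:geom}(a) with $q=2$, and $\omega(\cP_k)\le4M^22^K$, let us take
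\[
R_n=C\delta_t^{2\vartheta}(1+\|\eps\|_{n,p})^2+C2^K(t_c+\log n)/n.
\]
Thus $\E R_n\to0$ for fixed $K$. Since $\chi(Q)^2\le\kappa$, Proposition \ref{prop:est} gives, on $\Omega$,
\[
\|m_n-m-\mu_Q\|_P^2\le C\cE(\cP_*)+C\delta_t^2+C\delta_t^{2\vartheta}(1+\|\eps\|_{n,p})^2 .
\]
Off $\Omega$, use that every leaf contains a sample point and that the fit is a $Q$-orthogonal projection. This gives $\|m_n\|_P^2\le n\|m_n\|_n^2\le n\kappa\|Y\|_n^2$, and likewise $\mu_Q^2\le\kappa\|\eps\|_n^2$. As $\mathbb P(\Omega^c\mid\eps,\cQ)\le n^{-2}$, this event contributes $O(1/n)$ to the expectation. By \eqref{eq:sum},
\[
\limsup_n\E\max_{Q\in\cQ}\E_\Theta\|m_n-m-\mu_Q\|_P^2\le Ca+\frac{C}{K\phi(a)}.
\]
Let $K\to\infty$ and then $a\to0$. Jensen's inequality gives the result for the forest, and the triangle inequality gives the equivalence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rank}]
An admissible partition has at most $n/t_c$ leaves, so $t_c\omega(\cP)/n\le4M^2$. By Proposition \ref{prop:geom}(b), \eqref{eq:b} and \eqref{eq:noise}, $\Delta(\cP)=o_p(1)$ uniformly in $\cP$ and $Q$. We may thus take $R_n=o_p(1)+C2^Kt_c/n$, and \eqref{eq:sum} gives $\max_Q\E_\Theta\cE(\cP_*)=o_p(1)$. Also $\omega(\cP_*)\log n/n\le C\log n/t_c\to0$. By Proposition \ref{prop:est},
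\[
\max_Q\E_\Theta\big(\|h\|_n^2+\|h\|_P^2+\|\xi\|_n^2+\|\xi\|_P^2\big)=o_p(1).
\]
Since $\cL(m_n)\le\|\xi-h\|_P^2$, convexity and Markov's inequality give the first claim. For the second, average the bound on $|a_0-\mu_{Q_l}|$ over the trees and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
We have $\omega(\cP)\le8M^2t_n$ and $\delta_t^2\le Ct_n\log n/n$. Propositions \ref{prop:geom} and \ref{prop:est} then give
\[
R(\cP)\le C(\cE(\cP)/\log n+\rho_n),\qquad \cL(m_n)\le C(\cE(\cP_{K_n})+\rho_n).
\]
Let $e_k=\E_\Theta\cE(\cP_k)$. In case (a), Proposition \ref{prop:approx} and Jensen's inequality yield $e_k-e_{k+1}\ge ce_k^2-C(e_k/\log n+\rho_n)$. Suppose $e_{K_n}$ exceeds a sufficiently large multiple of $1/\log n+\sqrt{\rho_n}$. Then so does every earlier $e_k$, and $e_k-e_{k+1}\ge ce_k^2/2$. Hence $1/e_{k+1}-1/e_k\ge c/2$ and $e_{K_n}\le2/(cK_n)$. This proves (a), because $t_n\le n$.

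In case (b), choose $\theta$ with $(1-\theta)\pi_0\lambda/\kappa_*>\lambda'$. For large $n$ we get $e_{k+1}\le(1-\lambda')e_k+C\rho_n$. Iterating $K_n$ times proves (b).
\end{proof}

\section{Discussion}\label{sec:disc}

When the covariates are independent of the errors and the working matrix is stable, dependence among the errors can obstruct the consistency of RF-GLS only through one scalar, the GLS mean. With a minimum leaf size, the effective rank takes the place of the condition number. This brings fixed-domain sampling and resampling within the theory, and it allows a proof that the GLS loss can improve the rate.

Several limitations remain. As in SBD, $D$ is fixed and the covariates are i.i.d.\ and independent of the errors. Spatially structured covariates and binary responses are therefore not covered. We have not optimized the powers of $\log n$. Theorem \ref{th:gain} concerns one covariate and forests without resampling, and we do not know the best exponent for several covariates.

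\newpage
\section*{Supplementary Materials}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\setcounter{section}{0}\setcounter{equation}{0}

\section{Proofs of main results}

The proofs use three published results.
\begin{description}
\item[(T1)] (Adamczak et al., 2016, Theorem 3.1, based on Talagrand's inequality.) Let $y\in[0,1]^n$, let $y_\pi$ be a uniformly random permutation of its entries, and let $\Phi$ be convex and $L$-Lipschitz for the Euclidean norm. Then $Z=\Phi(y_\pi)$ satisfies $\mathbb P(|Z-\E Z|\ge a)\le2\exp(-ca^2/L^2)$, with $c$ universal.
\item[(T2)] (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1.) Suppose a class of sets has at most $N$ traces on any $2n$ points. With probability at least $1-8Ne^{-x}$, every set $S$ in it satisfies $|P(S)-P_n(S)|\le2\sqrt{\max\{P(S),P_n(S)\}\,x/n}$.
\item[(T3)] (Wendland, 2005, Theorem 12.3, for the Mat\'ern spectral density.) A Mat\'ern covariance matrix with smoothness $\nu$, on sites at mutual distances at least $a\le1$, has smallest eigenvalue at least $ca^{2\nu}$.
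\end{description}
In (T1), $Z$ has variance at most $CL^2$. So if $Z\ge0$ and $x\ge1$, then $|Z-(\E Z^2)^{1/2}|\le CL\sqrt x$ with probability at least $1-2e^{-x}$. Three auxiliary lemmas are collected in Appendix \ref{sec:tech}.

\subsection{The working inner product}

\begin{proof}[Proof of Proposition \ref{prop:ulln}]
Write $X_i=X'_{\pi(i)}$, where $X'$ is an i.i.d.\ sample and $\pi$ is an independent uniform permutation. Condition on $X'$, $\eps$ and $\cQ$. By Lemma \ref{lem:count}, the sets in $\cS_s$ pick out at most $\exp(Cn\delta_s^2)$ fixed subsets of $X'$. The same bound holds for partitions with at most $s$ leaves. We first fix $Q$, the subsets or partition, and $x\ge1$. Each bound below then fails with probability at most $4e^{-x}$. By symmetry and a comparison of traces, every $y\in\R^n$ satisfies
\begin{equation}\label{eq:perm}
\E[Hy_\pi y_\pi^\top H]=\frac{\|Hy\|_2^2}{n-1}H .
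\end{equation}

Since $W=HWH$ and $\tr W=n-1$, \eqref{eq:perm} gives $\E\|\one_S\|_W^2=\|H\one_S\|_n^2$. The seminorm $\|\cdot\|_W$ is convex and $\sqrt{b/n}$-Lipschitz. By (T1), the left side of \eqref{u1} is at most $C\sqrt{bx/n}$.

For \eqref{u2} we may assume $0<P_n(S)<1$, as otherwise the left side is zero. Put $a=P_n(T\mid S)-P_n(T\mid S^c)\in[-1,1]$, so that $\langle\one_S,H\one_T\rangle=a\|H\one_S\|_n^2$. Condition further on the vector $\one_S$. The points of $S$ and the points of $S^c$ are then uniformly permuted within their own sets of sites. So the conditional mean of $\one_T$ is $a\one_S$ plus a constant vector, and that of $\langle W\one_S,\one_T\rangle$ is $a\|\one_S\|_W^2$. This inner product is a sum of two linear functions of permuted vectors, each with Lipschitz constant at most $\|W\one_S\|_2/n\le\sqrt{b/n}\,\|\one_S\|_W$. By (T1),
\begin{equation}\label{eq:cross}
|\langle\one_S,(W-H)\one_T\rangle|\le\big|\|\one_S\|_W^2-\|H\one_S\|_n^2\big|+C\sqrt{bx/n}\,\|\one_S\|_W .
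\end{equation}

The statistic $\langle\one_S,u\rangle$ has mean zero because $\one^\top u=0$, and its Lipschitz constant is $\|u\|_n/\sqrt n$. Its absolute value is therefore at most $C\|u\|_n\sqrt{x/n}$.

For \eqref{u4}, regard the entries of $u$ as permuted over the fixed points $X'$. Then $\|\Pi u\|_n$ is a convex $n^{-1/2}$-Lipschitz function of a permuted vector with entries in $[-\|u\|_\infty,\|u\|_\infty]$. If $s_0\le s$ leaves are non-empty, \eqref{eq:perm} and (T1) give
\begin{equation}\label{eq:proj}
\Big|\|\Pi u\|_n-\sqrt{\tfrac{s_0-1}{n-1}}\,\|u\|_n\Big|\le C\|u\|_\infty\sqrt{x/n}.
\end{equation}

Now take $x=C_1n\delta_s^2$, or $x=C_1n\delta_{s'}^2$ in \eqref{eq:cross}. Since $n\delta_s^2\ge\log n$, a large $C_1$ makes the total failure probability over all sets, partitions, $s$, $s'$ and $Q$ at most $n^{-2}/2$. This proves \eqref{u1}, \eqref{u3} and \eqref{u4}. Inserting \eqref{u1} into \eqref{eq:cross} proves \eqref{u2}. Finally, (T2) and Lemma \ref{lem:count} give \eqref{u5} with failure probability at most $n^{-2}/2$.
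\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geom}]
Let $f$ be an element of $\cF(\cP)$, or the residual $h$ of $\cP$. For $y>0$, let $s_f(y)$ be the number of leaves on which $\sup|f|>y$. Then
\begin{equation}\label{eq:layer}
f=\int_0^\infty(\one_{\{f>y\}}-\one_{\{f<-y\}})\,dy,
\end{equation}
and both level sets belong to $\cS_{s_f(y)}\subseteq\cS_t$, or are empty if $s_f(y)=0$.

(a) The variational formula for $\tilde Q$ gives $\lambda_{\min}(Q)H\preceq\tilde Q\preceq\lambda_{\max}(Q)H$. So $\bar\lambda=\tr\tilde Q/(n-1)$ lies between these two eigenvalues. With $\alpha=\lambda_{\min}(Q)/\bar\lambda$ and $\beta=\lambda_{\max}(Q)/\bar\lambda$, we obtain
\begin{equation}\label{eq:stable}
\alpha H\preceq W\preceq\beta H,\qquad b\le\beta/\alpha\le\kappa,\qquad \|W\|_\infty\le\kappa+\kappa^2 .
\end{equation}
The last bound holds because the rank-one term of $\tilde Q$ has absolute row sums at most $\|Q\|_\infty^2/\lambda_{\min}(Q)$.

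Apply \eqref{u2} with $s=s'=t$ to the level sets of $h$, and use $|h|\le2M$. For every union $S$ of leaves of $\cP'$, this gives
\begin{equation}\label{eq:Sh}
|\langle\one_S,(W-H)h\rangle|\le C\delta_t\sqrt{P_n(S)}.
\end{equation}
For $f\in\cF(\cP')$, \eqref{eq:layer} and Lemma \ref{lem:layer} with $\zeta(y)=P_n(|f|>y)$ now give $|\langle f,(W-H)h\rangle|\le C\delta_t\sqrt{\log n}\,\|f\|_n$. Together with \eqref{u4}, this proves the bound on $\Delta(\cP)$.

Next apply \eqref{eq:Sh} and \eqref{u3} to the sets where $\Pi'z$ is positive and negative. We get $\|\Pi'z\|_{n,1}\le C\delta_t(1+\|\eps\|_n)$. Averaging contracts every $\ell_p$ norm, and the symmetric matrix $W$ has $\|W\|_p\le\|W\|_\infty$. Hence $\|\Pi'z\|_{n,p}\le C(1+\|\eps\|_{n,p})$. H\"older's inequality with $1/q=\vartheta+(1-\vartheta)/p$ completes the proof of (a).

(b) By \eqref{eq:b} and Assumption \ref{as:rank}, $b\delta_s^2\le C(\log n)^{-3}st_c/n$. For $S\in\cS_s$ and $T\in\cS_{s'}$ with $s\le s'$, \eqref{u1} and \eqref{u2} therefore give
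\begin{equation}\label{eq:disc}
|\langle\one_S,(W-H)\one_T\rangle|\le\frac{C}{\log^{3/2}n}\Big(P_n(S)+\frac{st_c}n\Big)^{1/2}\Big(P_n(T)+\frac{s't_c}n\Big)^{1/2}.
\end{equation}
This inequality is symmetric, so it holds for all $s$ and $s'$. Put $\zeta_f(y)=P_n(|f|>y)+s_f(y)t_c/n$. Its values lie in $\{0\}\cup[1/n,2]$, because there are at most $n/t_c$ leaves. Also
\[
[f]^2:=\int_0^\infty2y\zeta_f(y)\,dy=\|f\|_n^2+\frac{t_c}n\sum_B\sup_Bf^2 .
\]
Let $f$ and $f'$ be two functions of the kind considered, possibly for different admissible partitions. Integrating \eqref{eq:disc} over their level sets and using Lemma \ref{lem:layer} twice gives
\begin{equation}\label{eq:bil}
|\langle f,(W-H)f'\rangle|\le C(\log n)^{-1/2}[f][f'].
\end{equation}
If $f$ is constant on leaves, then $[f]^2\le2\|f\|_n^2$, since each leaf has at least $t_c$ points. Applying \eqref{eq:bil} to the pair $(Hf,Hf)$ proves \eqref{eq:eig}.

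For the residual, Lemma \ref{lem:pop}(a) and $t_c\ge\log n$ give $[h]^2\le C(\cE(\cP)+t_c\omega(\cP)/n)$. So \eqref{eq:bil} with $f\in\cF(\cP')$ and $f'=h$ bounds $\|\Pi'(W-H)h\|_n^2$ by the first term in (b). For the noise, \eqref{u3}, \eqref{eq:layer} and Lemma \ref{lem:layer} give
\[
|\langle f,u\rangle|\le C\|u\|_n\sqrt{\frac{\log n}{t_c}}\int_0^\infty\sqrt{\zeta_f(y)}\,dy\le C\frac{\log n}{\sqrt{t_c}}\|u\|_n\|f\|_n,\qquad f\in\cF(\cP').
\]
This and \eqref{u4} bound $\|\Pi'u\|_n^2$ by the second term.
\end{proof}

\subsection{Estimation Error}

\begin{proof}[Proof of Proposition \ref{prop:est}]
The normal equation $\one^\top Q(Y-\hat f)=0$ reads $a_0-\mu_Q=\one^\top Q(h-\xi)/\one^\top Q\one$. The Cauchy--Schwarz inequality gives the first claim. Inequality \eqref{eq:h} is Lemma \ref{lem:pop}(a).

Since $Hh=h$, the vector $v=W(Y-\hat f)$ equals $h+z-W\xi$. The fit minimizes the $W$-loss, so $\Pi v=0$. As $\Pi h=0$, we get $\Pi W\xi=\Pi z$. Hence $\alpha\|\xi\|_n^2\le\|\xi\|_W^2=\langle\xi,z\rangle\le\Delta(\cP)\|\xi\|_n$, and so
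\begin{equation}\label{eq:xi}
\|\xi\|_n\le\Delta(\cP)/\alpha,\qquad \|\xi\|_W\le\Delta(\cP)/\sqrt\alpha .
\end{equation}
With Lemma \ref{lem:pop}(b), this gives both bounds that involve $\Delta(\cP)$.

For the last bound, \eqref{eq:stable} shows that $\|H-W/\beta\|_2\le1-1/\kappa$ and $\|H-W/\beta\|_\infty\le2+\kappa+\kappa^2$. By the Riesz--Thorin theorem there is $q\in(2,p)$, depending only on $\kappa$ and $p$, with $\|H-W/\beta\|_q\le1-1/(2\kappa)$. The equation $\Pi W\xi=\Pi z$ can be written as
\[
\xi=\Pi(H-W/\beta)\xi+\Pi z/\beta .
\]
Since $\Pi$ contracts $\ell_q$, it follows that $\|\xi\|_{n,q}\le2\kappa\|\Pi z\|_{n,q}$. Now apply Proposition \ref{prop:geom}(a) and Lemma \ref{lem:pop}(b).
\end{proof}

\subsection{Approximation Error}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $\hat f$, $\xi$ and $v$ be as in the preceding proof, and write $\Delta=\Delta(\cP)$. By \eqref{eq:eig} and \eqref{eq:xi}, for every admissible $\cP'$,
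\begin{equation}\label{eq:score}
|\langle f,v-h\rangle|\le(1+\sqrt{\beta/\alpha})\,\Delta\|f\|_n,\qquad f\in\cF(\cP').
\end{equation}

To a permitted split of a leaf $B$, attach a vector $\psi$ that vanishes outside $B$, is constant on each child, and has $\one^\top\psi=0$ and $\|\psi\|_n=1$. Then $\langle\psi,h\rangle^2$ equals the gain $\hat g$ of the split computed with $P_n$ in place of $P$. Up to a factor common to all splits, the DART criterion is
\[
\frac{\langle\psi,v\rangle^2}{\min_{f\in\cF(\cP)}\|\psi-f\|_W^2}.
\]
Since $\psi$ is orthogonal to $\cF(\cP)$, \eqref{eq:eig} for the refined partition puts the denominator in $[\alpha,\beta]$.

Fix the coordinate draws. Let $\hat\psi_B$ belong to the split selected in $B$. Let $\psi_B^*$ belong to a split that maximizes $\hat g$ among the permitted cuts along the drawn coordinates. Both are zero if there is no such cut. The range of the denominator gives $|\langle\hat\psi_B,v\rangle|\ge\sqrt{\alpha/\beta}\,|\langle\psi_B^*,v\rangle|$.

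In each of the two families, the nonzero vectors are orthonormal and lie in $\cF(\cP')$ for one admissible $\cP'$. So \eqref{eq:score} gives $\sum_B\langle\psi_B,v-h\rangle^2\le C\Delta^2$ for either family. By the triangle inequality,
\begin{equation}\label{eq:weak}
\Big(\sum_B\langle\hat\psi_B,h\rangle^2\Big)^{1/2}\ge\sqrt{\alpha/\beta}\,\Big(\sum_B\langle\psi_B^*,h\rangle^2\Big)^{1/2}-C\Delta .
\end{equation}

Let $G_B$ be the supremum of $g(B,j,y)$ over the drawn $j$ and all real $y$. Any such cut either divides the sample as a permitted cut does, or leaves at most $t_c$ points on one side. In the second case $\hat g\le t_c\osc(B)^2/n$. Apply Lemma \ref{lem:pop}(c) to both sides of \eqref{eq:weak}. The population gains of the selected splits add up to $\cE(\cP)-\cE(\cP^+)$, so
\[
\big(\cE(\cP)-\cE(\cP^+)\big)^{1/2}\ge\sqrt{\alpha/\beta}\,\Big(\sum_BG_B\Big)^{1/2}-C\sqrt{R(\cP)} .
\]
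For $x,y\ge0$ we have $(x-y)_+^2\ge(1-\theta)x^2-y^2/\theta$. A best coordinate for each leaf is drawn with probability at least $\pi_0$, so $\E_\Theta\sum_BG_B\ge\pi_0\cG(\cP)$. The result follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:class}]
Let $h^\circ=m-m_B$ on each leaf $B$. The conditions on $\Lambda$ give $(m(x)-m(x'))(F(x)-F(x'))\ge(m(x)-m(x'))^2$. Integrating over pairs of points within each leaf yields $\int h^\circ F\,dP\ge\cE$. For any cut,
\[
\Big|\int_{B^L}h^\circ dP\Big|=\Big(\frac{P(B^L)P(B^R)}{P(B)}\,g(B,j,y)\Big)^{1/2}\le\tfrac12\sqrt{P(B)\,g(B,j,y)}.
\]
Summing over leaves and using the Cauchy--Schwarz inequality gives $|\int h^\circ\one_{\{x_j<y\}}dP|\le\frac12\sqrt\cG$.

Let $F'$ be a constant plus a finite combination of such indicators, with absolute coefficients summing to at most $V'$. Then
\[
\cE\le\sqrt\cE\,\|F-F'\|_P+\tfrac12V'\sqrt\cG .
\]
Step functions are dense in $\mathbb L_2$ of each marginal. Given $a>0$, we can therefore choose $F'$ with $\|F-F'\|_P\le\sqrt a/2$, which gives $\phi(a)\ge a^2/V'^2$. In the case of bounded variation, we can let $\|F-F'\|_P\to0$ with $V'=V$.
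\end{proof}

\subsection{Sharpness of the growth condition}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Almost surely there are no ties, so the forest is a single tree. It has at least $an$ leaves, and at least $an/2$ of them have at most $J=\lceil2/a\rceil$ points. Order the sample by the covariate. Call a point bad if the spacing to its right is below $\eta/n$, or if some run of at most $J$ points starting there has a mean error in $(-\eta,\eta)$. This has probability at most $(1+J^{3/2})\eta$, which is below $a/8$ for a small fixed $\eta$. With probability at least $1/2$ there are at most $an/4$ bad points. Then at least $an/4$ leaves have length at least $\eta/(2n)$ and a fitted value of size at least $\eta$. Hence $\|\bar m_n\|_P^2\ge a\eta^3/8$.
\end{proof}

\subsection{Examples}

We first record the effect of resampling. Let $Q=A^\top A$ and $Q_l=A^\top N_lA$. The largest multiplicity exceeds $\log n$ with probability at most $n(e/\log n)^{\log n}$. The trace of $Q_l$ is a sum of $n$ independent terms in $[0,\|Q\|_2]$, with total mean $\tr Q$. By Chernoff's bound, it falls below $\frac12\tr Q$ with probability at most $e^{-r(Q)/8}$. Hence, for polynomially many resamples and polynomially many $Q$ with $r(Q)\ge c\sqrt n$, with probability tending to one all of them satisfy
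\begin{equation}\label{eq:boot}
\|N_l\|_2\le\log n,\qquad r(Q_l)\ge r(Q)/(2\log n).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:mat}]
(a) Let $\Sigma=Q^{-1}$. Its entries decay exponentially with distance and the sites are separated. So $\|\Sigma\|_\infty\le C$ and $\lambda_{\min}(Q)\ge c$. By (T3), $\lambda_{\min}(\Sigma)\ge c$.

We bound the entries of $Q$ by the argument of Combes and Thomas (1973). Fix $i$, and let $U$ be diagonal with $U_{kk}=e^{a|\ell_k-\ell_i|}$. The entries of $U\Sigma U^{-1}-\Sigma$ are at most $|\Sigma_{kk'}|(e^{a|\ell_k-\ell_{k'}|}-1)$ in size, so its absolute row and column sums are $O(a)$. For a small fixed $a>0$, it follows that $\|UQU^{-1}\|_2\le C$. Thus $|Q_{ki}|\le Ce^{-a|\ell_k-\ell_i|}$ and $\|Q\|_\infty\le C$. The true covariance also has bounded absolute row sums, and Corollary \ref{cor:cov} applies.

(b) Let $\Sigma=\Gamma+\tau^2I$. In both cases $Q=A^\top A$, where the row $A_i$ forms the standardized residual of site $i$ given its conditioning set. Therefore $A_i\Sigma A_i^\top=1$ and $A_{ii}^2\ge1/\Sigma_{ii}$. These give $\|A_i\|_2^2\le\tau^{-2}$ and $\tr Q\ge cn\tau^{-2}$. Also $\|Q\|_2\le(1+J)\tau^{-2}$. For the exact inverse this is immediate. For the approximation it follows from the Cauchy--Schwarz inequality in each row, since each column of $A$ has at most $1+J$ nonzero entries.

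Hence $r(Q)\ge cn/(1+J)\ge c\sqrt n$. By \eqref{eq:boot}, every matrix in the family, resampled or not, has $n/r\le C(1+J)\log n$ with probability tending to one. Then Assumption \ref{as:rank} holds, and the left side of \eqref{eq:noise} is at most $C\|\eps\|_n^2/\log^2n$. Apply Theorem \ref{th:rank}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ar}]
Rescaling $Q$ does not change the forest, so let the innovation variance be one. The spectral density is uniformly bounded, which gives $\lambda_{\min}(Q)\ge c$. Also $Q=A^\top A$, where $A$ is banded with bounded entries. Thus Assumption \ref{as:stable} holds. Let $\varrho$ be one minus the sum of the coefficients, which is bounded away from zero. All but boundedly many entries of $A\one$ equal $\varrho$, and all but boundedly many entries of $Q\one$ equal $\varrho^2$. Hence $|\mu_Q-\bar\eps|\le Cn^{-1/2}\|\eps\|_n$, and Theorem \ref{th:main} gives (a).

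For (b), $r(Q)\ge n/\kappa$ and \eqref{eq:boot} give Assumption \ref{as:rank} and \eqref{eq:noise} as in the preceding proof. They also give $\one^\top Q_l\one=\varrho^2n+O(\log n)$ for all $l$. Given the data, $\E\|Q_l\one\|_2^2\le C\,\E\tr N_l^2\le Cn$, and $\one^\top Q_l\eps$ has mean $\one^\top Q\eps$ and variance at most $Cn\|\eps\|_n^2$. So the average of $\chi(Q_l)^2$ is $O_p(1)$, and $\bar\mu_n=\bar\eps+o_p(1)$. Apply Theorem \ref{th:rank}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gain}]
Let $\Sigma$ be the true covariance matrix. We first show that
\begin{equation}\label{eq:trace}
\|\Sigma^{-1}\|_2\le Cn^{2\nu/d},\qquad \tr\Sigma^{-1}\asymp n^{1+2\nu/d}.
\end{equation}
The upper bounds follow from (T3). For the lower bound, divide $[0,1]^d$ into cubes of side $a$. On the cube with center $\ell_0$, modify the spectral representation of the process as follows. Replace $e^{\mathrm i\xi^\top(\ell-\ell_0)}$ by its Taylor polynomial of degree $\lfloor\nu\rfloor$ when $|\xi|\le1/a$, and by zero otherwise. The result is a random polynomial whose mean square error at each point of the cube is at most
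\[
C\int_{|\xi|\le1/a}(a|\xi|)^{2\lfloor\nu\rfloor+2}|\xi|^{-2\nu-d}d\xi+C\int_{|\xi|>1/a}|\xi|^{-2\nu-d}d\xi\le Ca^{2\nu}.
\]
Choose $a\asymp n^{-1/d}$ so that these piecewise polynomials span at most $n/2$ dimensions. The $\lceil n/2\rceil$ smallest eigenvalues of $\Sigma$ then sum to at most $Cn^{1-2\nu/d}$. The inequality between arithmetic and harmonic means proves \eqref{eq:trace}.

(a) The two spectral densities are comparable, so $c\Sigma^{-1}\preceq Q\preceq C\Sigma^{-1}$. By \eqref{eq:trace}, $r(Q)\asymp n$, and Assumption \ref{as:rank} holds. Since $\tilde Q\Sigma\tilde Q\preceq C\tilde QQ^{-1}\tilde Q=C\tilde Q$, each $u_i$ is a centered Gaussian with variance at most $Cn^{-2\nu/d}$. With probability tending to one, therefore,
\[
\delta_t^2\|u\|_\infty^2\le Ct_n\,n^{-1-2\nu/d}\log^2n\le Cn^{-\gamma}\log^2n .
\]

A leaf of length $|B|$ contributes at least $|B|^3/12$ to $\cE$. Hence $\omega\le4\sum_B|B|^2\le4(\sum_B|B|^3)^{1/2}\le C\sqrt\cE$, and $t_c\omega/n\le\cE/\log n+C(t_c/n)^2\log n$. Propositions \ref{prop:geom} and \ref{prop:est} now give, on $\Omega$,
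\[
R(\cP)\le C\big(\cE(\cP)/\log n+\rho\big),\qquad \cL(m_n)\le C\big(\cE(\cP_{K_n})+\rho\big),\qquad \rho=n^{-\gamma}\log^{11}n .
\]

Suppose $a_1\le m'\le a_2$ on a leaf. Its midpoint cut has gain at least $a_1^2|B|^3/16$, while its contribution to $\cE$ is at most $a_2^2|B|^3/12$. The ratio is at least $\frac34(a_1/a_2)^2\ge\frac3{16}$. As $D=1$, the coordinate draws are trivial and $\pi_0=1$. Proposition \ref{prop:approx} thus gives $\cE(\cP_k)\le C(7/8)^k+C\rho$ for $k\le K_n$.

Fix a small $\theta>0$. Every leaf has $|B|^3\le12\cE$. So, after a number of rounds depending only on $\theta$, all leaves are short enough that $(a_1/a_2)^2\ge1-\theta$, by the modulus of continuity of $m'$. From then on, for large $n$,
\[
\cE(\cP_{k+1})\le(\tfrac14+2\theta)\cE(\cP_k)+C\rho/\theta .
\]
Since $4^{-K_n}\asymp n^{-\gamma}$, a small enough $\theta$ proves (a). All constants are uniform over $\cM$.

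(b) We use Assouad's method. Let $J=\lceil2n^{\gamma/2}\rceil$, and let $\Psi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For $\sigma\in\{-1,1\}^J$ put
\[
m_\sigma(x)=\frac32x+\frac{c}{J\log J}\sum_{k=1}^J\sigma_k\Psi(Jx-k+1).
\]
The increments of $m_\sigma'$ are at most $Cc\min(1,J|x-y|)/\log J$, so $m_\sigma\in\cM$ for small $c$. Changing one sign changes $m_\sigma$ by a function $f$ with mean zero and $\|f\|_P^2\asymp J^{-3}\log^{-2}J$. The Kullback--Leibler divergence between the two laws of the data is $\frac12\E f^\top\Sigma^{-1}f=\frac12\|f\|_P^2\tr\Sigma^{-1}$. If $\gamma<2$, this tends to zero by \eqref{eq:trace}. If $\gamma=2$, the support of $f$ contains a sample point with probability at most $n/J\le1/2$. In both cases the total variation distance is at most $1/2$.

Any estimator of a uniformly drawn $\sigma$ therefore misses each sign with probability at least $1/4$. So for some $\sigma$ it misses at least $J/8$ signs with probability at least $1/8$. Apply this to the $\hat\sigma$ for which $m_{\hat\sigma}$ is closest to $\hat m$ modulo constants. On that event, $\cL(\hat m)\ge\frac14\|m_{\hat\sigma}-m_\sigma\|_P^2\ge cJ^{-2}\log^{-2}J$.

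(c) Almost surely the forest is a single tree $\hat f=\Pi Y$, whose leaves are unions of Voronoi cells of the sample. Let $\eta<1/10$. It suffices to show that, with probability tending to one, every such partition has $\cL(\hat f)>n^{-2/3-5\eta}$.

Here $u=H\eps$. A fixed fraction of the pairs of sites are at least a fixed distance apart, so the nonnegative Gaussian quadratic form $Z=\|u\|_n^2$ has $\E Z\ge c$. It also satisfies $\E e^{-xZ}\le(1+2x\E Z)^{-1/2}$. Hence, with probability tending to one, $\|u\|_n\ge1/\log n$, and also $\|u\|_\infty\le\log n$.

Order the sample by the covariate, and write $U(I)=\sum_{i\in I}u_i$ for a run $I$ of consecutive points. By \eqref{u4} with $s=3$, every run has $|U(I)|\le C|I|^{1/2}\log^{3/2}n$. Divide the sample into $J=\lfloor n^{1/3}\rfloor$ consecutive blocks, with sizes within one of $L=n/J$. By \eqref{eq:proj} with $x=\log n$, the blocks satisfy $\sum_IU(I)^2/|I|\ge cJ/\log^2n$. Therefore
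\begin{equation}\label{eq:blocks}
\sum_I|U(I)|\ge cJL^{1/2}\log^{-7/2}n .
\end{equation}

Suppose that $\cL(\hat f)\le n^{-2/3-5\eta}$. Call a leaf long if it has $k>Ln^{-\eta}$ points. By \eqref{u5}, such a leaf has length at least $k/(4n)$, so it contributes at least $c(k/n)^3$ to $\cE(\cP)\le\cL(\hat f)$. The long leaves thus hold at most $Cn^{1-3\eta}$ points. Each meets at most $Ckn^\eta/L$ blocks, so together they meet at most $CJn^{-2\eta}$ blocks. On any other block $I$, the sum of $\Pi u$ differs from $U(I)$ only through the two end leaves, hence by at most $C(Ln^{-\eta})^{1/2}\log^{3/2}n$. Both corrections are negligible in \eqref{eq:blocks}, so
\begin{equation}\label{eq:low}
\|\Pi u\|_{n,1}\ge cn^{-1/3}\log^{-7/2}n .
\end{equation}

Let $\lambda_i$ be the length of the $i$th Voronoi cell. It lies between one half of and the whole of the sum of two adjacent spacings, which has the Beta$(2,n-1)$ law. Thus $\sum_i\lambda_i^{-1}=O_p(n^2)$ and $\sum_i\lambda_i^3=O_p(n^{-2})$. Let $f=\hat f-m-a$, with $a$ attaining the minimum in $\cL(\hat f)$. This function is $2$-Lipschitz on each cell, so
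\[
\|f\|_{n,1}^2\le\frac1{n^2}\sum_i\lambda_i^{-1}\sum_i\lambda_if(X_i)^2\le\frac1{n^2}\sum_i\lambda_i^{-1}\Big(2\cL(\hat f)+8\sum_i\lambda_i^3\Big)=O_p(n^{-2/3-5\eta}),
\]
uniformly over these partitions. But $\Pi u=H\Pi f$, so $\|\Pi u\|_{n,1}\le2\|f\|_{n,1}$. With probability tending to one, this contradicts \eqref{eq:low}.
\end{proof}

\appendix
\section{Appendix: Technical Results}\label{sec:tech}

\begin{lemma}\label{lem:count}
On any $2n$ or fewer points, $\cS_s$ has at most $\exp(Cn\delta_s^2)$ traces. The same bound holds for the number of partitions of these points induced by trees with at most $s$ leaves.
\end{lemma}

\begin{proof}
Map $x$ to $(x,m(x))\in\R^{D+1}$. Consider trees in this space with $k$ leaves, allowing empty leaves and both strict and weak cuts. The partition of the points is determined by the shape of the tree, the coordinate used at each node, and the number of points in each leaf. Indeed, going down from the root, the left child is a lower set in the given coordinate, and a lower set is determined by its size. So there are at most $4^k(D+1)^k\binom{2n+k}{k}$ partitions, each with at most $2^k$ unions of leaves.

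Now take $s$ leaves of a tree of any size, and keep only those cuts that have chosen leaves on both sides. This gives a tree with $s$ cells, each containing one chosen leaf $B$. Within each cell, $2D+2$ further cuts isolate the box $B\times I_B$. Hence every member of $\cS_s$ is a union of leaves of a tree with $k=(2D+3)s$ leaves. Finally, $\binom{2n+k}{k}\le(3en/s)^k$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $\zeta$ be nonincreasing on $(0,\infty)$ with values in $\{0\}\cup[1/n,2]$, and let $a^2=\int_0^\infty2y\zeta(y)\,dy$. Then $\int_0^\infty\sqrt{\zeta(y)}\,dy\le Ca\sqrt{\log n}$.
\end{lemma}

\begin{proof}
Since $y^2\zeta(y)\le a^2$, the function vanishes beyond $a\sqrt n$. The integral over $(0,a)$ is at most $\sqrt2a$. The rest is at most $(\int y\zeta\,dy)^{1/2}(\int_a^{a\sqrt n}dy/y)^{1/2}$.
\end{proof}

Part (c) of the next lemma is a comparison of empirical and population gains of the kind used by Mazumder and Wang (2023).

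\begin{lemma}\label{lem:pop}
Let \eqref{u5} hold and let $\cP$ be admissible.
\begin{enumerate}[(a)]
\item Inequality \eqref{eq:h} holds.
\item Every $f\in\cF(\cP)$ satisfies $\|f\|_P^2\le C\|f\|_n^2\log n$, and $\|f\|_P\le C\|f\|_{n,q}$ for each fixed $q>2$. If all leaves have at least $\log n$ points, then $\|f\|_P\le C\|f\|_n$.
\item For any cut of a leaf $B$, the gains under $P$ and $P_n$ satisfy $|\sqrt g-\sqrt{\hat g}|\le C\delta_1\osc(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A mean over a null subset of a leaf is defined to be any value that $m$ takes on that leaf.

(a) Let $s(y)$ count the leaves with $\osc(B)>y$, and put $\delta_0=0$. Applying \eqref{u5} to $\{h>y\}$ and $\{h<-y\}$ gives $P(|h|>y)\le2P_n(|h|>y)+C\delta_{s(y)}^2$. Multiply by $2y$ and integrate to get
\[
\|h\|_P^2\le2\|h\|_n^2+C\min\{\delta_t^2,\ \omega(\cP)\log n/n\}.
\]
Let $h^\circ=m-m_B$ on each leaf. The same argument with $P$ and $P_n$ exchanged bounds $\|h^\circ\|_n^2$ by $2\cE(\cP)$ plus the same remainder. Finally, $\|h\|_n\le\|h^\circ\|_n$.

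(b) The bounds involving $\|f\|_n$ follow from $P(B)\le2P_n(B)+C\log n/n$. For the other, let $S$ be a union of $s$ leaves. No leaf is empty, so $s/n\le P_n(S)$. Fix $a\in(2/q,1)$. By \eqref{u5},
\[
P(S)\le CP_n(S)\log\big(e/P_n(S)\big)\le CP_n(S)^a .
\]
If $\|f\|_{n,q}=1$, it follows that $P(|f|>y)\le Cy^{-qa}$. Since $qa>2$, we get $\|f\|_P\le C$.

(c) Let $B'$ be a child of $B$, and let $\hat m_{B'}$ be the sample mean of $m$ on it. We claim that
\begin{equation}\label{eq:mean}
\sqrt{P(B')}\,|\hat m_{B'}-m_{B'}|\le C\delta_1\osc(B).
\end{equation}
Let $C_0$ be the constant in \eqref{u5}. If $\sqrt{P(B')}\le2C_0\delta_1$, the claim is trivial. Otherwise $P_n(B')/P(B')\in[\frac14,\frac94]$, and each $S=B'\cap\{m>y\}$, including $B'$ itself, has $|P_n(S)-P(S)|\le C\delta_1\sqrt{P(B')}$. The two conditional probabilities of $\{m>y\}$ given $B'$ then differ by at most $C\delta_1/\sqrt{P(B')}$. Integrating over the range of $m$ on $B$ proves \eqref{eq:mean}.

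Now $\sqrt g=\Phi(\sqrt{P(B^L)},\sqrt{P(B^R)})\,|m_{B^L}-m_{B^R}|$, where $\Phi(x,y)=xy/\sqrt{x^2+y^2}$, and the same formula holds for $\hat g$ with $P_n$. The function $\Phi$ is at most $\min(x,y)$ and is $1$-Lipschitz in each argument. Replace first the means, using \eqref{eq:mean}, and then the masses, using \eqref{u5}. Each replacement changes the expression by at most $C\delta_1\osc(B)$.
\end{proof}

\end{document}
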